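# Robust Gram operator estimates at every resolvable spectral scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Gram operator $G$ of a random vector in a separable Hilbert space from an i.i.d. sample, assuming only a finite second moment and one-dimensional marginals of bounded kurtosis. We construct a single estimator, depending only on the sample and the confidence level, whose error adapts to the local structure of the unknown spectrum. In the norm defined by the resolvent of $G$ near its $j$-th eigenvalue, it satisfies the deviation bound that the empirical estimator has for Gaussian data, with a kurtosis factor and with $\log j$ added to the confidence term. This holds simultaneously at all eigenvalues where an explicit resolution is small, and at all scales above that resolution. Apart from the term $\log j$, the bound is locally minimax at every $G$, provided that it is small, the kurtosis bound is at least 3 and the failure probability is at most $e^{-2}$. We deduce direction-dependent bounds, and bounds for eigenvalues and spectral projectors that are sub-Gaussian up to an explicit second-order term. No efficient algorithm is claimed.

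## 1. Introduction

Kernel principal component analysis and functional data analysis read their output from the eigenvalues and eigenvectors of a Gram operator
$$G=\mathbb E[X\otimes X]=\sum_{i\ge1}\lambda_i\,u_i\otimes u_i,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0 .$$
Here $X$ is a random vector in a separable real Hilbert space $\mathcal H$, of which we observe $n$ independent copies. Write $N(\theta)=\langle\theta,G\theta\rangle$. Our only assumption is that, for some $\kappa\ge1$,
$$\mathbb E\|X\|^2<\infty,\qquad \mathbb E\langle\theta,X\rangle^4\le\kappa N(\theta)^2,\quad\theta\in\mathcal H. \tag{1.1}$$
The confidence level is $1-\epsilon$, with $\epsilon\le1/e$. We put $t=\log(1/\epsilon)$ and $\nu=\kappa/n$.

Under (1.1), Giulini (2018), building on Catoni (2012, 2016), estimates $N(\theta)$ with relative error of order
$$\sqrt{\nu\bigl(\mathbf{Tr}(G)/N(\theta)+t+\log\log n\bigr)},$$
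uniformly over the unit vectors whose energy exceeds a multiple of $\nu\mathbf{Tr}(G)$. For the operator norm, after work of Catoni and Giulini (2017) and Mendelson and Zhivotovskiy (2020), the Gaussian rate of Koltchinskii and Lounici (2017) was attained by Abdalla and Zhivotovskiy (2026) and Oliveira and Rico (2024). Ostrovskii and Rudi (2019) control the error relative to $G+xI$, with a bound in which the effective dimension multiplies the confidence term. Abdalla and Mendelson (2024), following the work of Lugosi and Mendelson (2024) on the mean, combine the optimal operator norm rate with one-dimensional accuracy in the directions of large energy.

These guarantees charge a direction for all the eigenvalues above it. At $u_j$, their bound on the relative error is at least of order $\sqrt{\nu j}$, even when $\lambda_j$ is isolated.

For Gaussian data, the empirical estimator $\bar G$ does much better. Since it is linear, the Koltchinskii–Lounici theorem can be applied to $D^{-1/2}X$ for any deterministic $D\succ0$, known or not. With $A=D^{-1/2}GD^{-1/2}$, it gives
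$$\bigl\|D^{-1/2}(\bar G-G)D^{-1/2}\bigr\|\lesssim\sqrt{\frac{\|A\|\,(\mathbf{Tr}(A)+t\|A\|)}{n}} \tag{1.2}$$
with probability $1-\epsilon$, when $\mathbf{Tr}(A)/\|A\|+t\le n$. Sharp perturbation theory uses such bounds with $D=|G-z|$ and $z$ close to the spectrum (see Mas and Ruymgaart, 2015; Jirak and Wahl, 2023).

Under (1.1), the deviations of $\bar G$ are polynomial in $1/\epsilon$. Aggregating block estimates by a geometric median (Minsker, 2015) restores a logarithmic dependence, but multiplies the complexity by $t$. The optimal robust estimators avoid this product, but they are nonlinear and tuned to a given norm. The norm we need is defined by the very eigenvectors that we are trying to find.

We show that this norm need not be known. One estimator satisfies (1.2), with $\nu$ in place of $1/n$ and $t+\log j$ in place of $t$, around every resolvable eigenvalue $\lambda_j$ and at every resolvable distance from it (Proposition 2.2). The same estimator has the global guarantees recalled above, and it requires no knowledge of $\kappa$ or $\mathbf{Tr}(G)$.

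The construction was suggested by the numerical section of Giulini (2018). There the matrix is repeatedly re-estimated in its own eigenbasis, without a theoretical guarantee; Maronna and Zamar (2002) use a related scheme. We do not analyse that iteration. We ask instead for an operator that agrees with robust one-dimensional estimates on every block of its own consecutive eigenvectors. These blocks depend on the data, so the agreement says nothing at first about $G$. An induction on the spectral scale shows that they must lie in deterministic ellipsoids of small complexity, where the one-dimensional estimates are valid.

Several tools are borrowed. Gaussian PAC-Bayesian smoothing comes from Catoni and Giulini, and its use for counting variables is close to Oliveira and Rico (2024). Halving a regularization parameter step by step appears in Ostrovskii and Rudi (2019), and inductions on the distance to the spectrum are familiar from local laws for random matrices (see Erdős, Schlein and Yau, 2009). We use Sylvester equations as in Davis and Kahan (1970).

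Section 2 defines the estimator and states its error bounds. Section 3 treats eigenvalues and eigenvectors, Section 4 gives lower bounds, and Section 5 some extensions. The proofs are in Section 6.

## 2. The estimator and its error bounds

The letters $C$ and $c$ denote positive numerical constants. For $A\succeq0$ we write $\|\theta\|_A^2=\langle\theta,A\theta\rangle$. In finite dimension, eigenvalues and eigenvectors with an index beyond the dimension are set to zero.

### 2.1. Construction

For an integer $1\le k\le n/100$, form $100k$ disjoint blocks of $n_k=\lfloor n/(100k)\rfloor$ observations. Let $\bar G_l$ be the empirical Gram operator of block $l$. For a bounded $A\succeq0$, let $\widehat N_k(A)$ be the $50k$-th smallest of the numbers $\mathbf{Tr}(A\bar G_l)$. This median of means is non-decreasing and positively homogeneous in $A$. We write $\widehat N_k(\theta)=\widehat N_k(\theta\otimes\theta)$.

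A *candidate* is a trace class operator given with an ordered spectral decomposition,
$$Q=\sum_i\mu_i\,q_i\otimes q_i,\qquad \mu_1\ge\mu_2\ge\dots\ge0 .$$
Let $O_m$ be the projector on $\{q_1,\dots,q_m\}^\perp$, and let $T_m(Q)=\sum_{i>m}\mu_i$. A pair of integers $(J,k)$ is *admissible* if $J\ge0$ and $t+\log(1+J)\le k\le n/100$.

Let $\Lambda(Q)$ be the infimum of the $\Lambda\ge0$ such that, for every admissible pair and every $\theta\perp q_1,\dots,q_J$,
$$\bigl|\widehat N_k(\theta)-\langle\theta,Q\theta\rangle\bigr|\le\Lambda\sqrt{\frac kn}\,\Bigl(\langle\theta,Q\theta\rangle+\frac{T_{J+k}(Q)}{k}\|O_{J+k}\theta\|^2\Bigr), \tag{2.1}$$
$$\bigl|\widehat N_k(O_{J+k})-T_{J+k}(Q)\bigr|\le\Lambda\sqrt{\frac kn}\;T_{J+k}(Q). \tag{2.2}$$
On the span of $k$ consecutive eigenvectors, (2.1) asks for relative accuracy of order $\sqrt{k/n}$. Condition (2.2) prevents a candidate from loosening (2.1) by inflating its own tail.

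The estimator $\widehat G=\sum_i\widehat\lambda_i\,\widehat u_i\otimes\widehat u_i$ is any candidate such that
$$\Lambda(\widehat G)\le\inf_Q\Lambda(Q)+1 .$$
Under (1.1), all the upper bounds below hold on a single measurable event $\Omega$ of probability at least $1-\epsilon$. This event is defined in Section 6.1 and does not depend on which such candidate is chosen.

### 2.2. Global bounds

Let $d(x)=\sum_i\lambda_i/(\lambda_i+x)$ be the effective dimension at level $x$.

**Proposition 2.1.** *On $\Omega$, for every $x>0$ such that $\nu(d(x)+t)\le c$ and every $\theta\in\mathcal H$,*
$$\bigl|\langle\theta,(\widehat G-G)\theta\rangle\bigr|\le C\sqrt{\nu(d(x)+t)}\;\bigl(N(\theta)+x\|\theta\|^2\bigr).$$

The proof is in Section 6.2.

**Corollary 2.1.** *On $\Omega$, for every integer $k\ge0$ such that $\nu(k+t)\le c$ and every unit vector $\theta$,*
$$\bigl|\langle\theta,(\widehat G-G)\theta\rangle\bigr|\le C\Bigl(N(\theta)\sqrt{\nu(k+t)}+\sqrt{\nu N(\theta)T_k(G)}+\nu T_k(G)\Bigr).$$

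*Proof.* If $y\in[k+t,c/\nu]$ and $x>T_k(G)/y$, then $d(x)+t\le2y$. The error is therefore at most $C\sqrt{\nu y}\,(N(\theta)+T_k(G)/y)$. Take for $y$ the point of the interval closest to $T_k(G)/N(\theta)$. ∎

The case $k=0$ recovers, up to constants, Giulini's bound without the term $\log\log n$, and the optimal operator norm bound. The case $k=\lceil t\rceil$ gives one-dimensional accuracy in the directions of large energy.

### 2.3. Local bounds

Fix $j$ with $\lambda_j>0$, and put $\ell_j=t+\log j$. For $h\ge0$, the *window* $V_j(h)$ is the spectral subspace of $G$ associated with $\{\lambda:|\lambda-\lambda_j|\le h\lambda_j\}$. Its effective dimension is
$$m_j(h)=\sum_{i:\,|\lambda_i-\lambda_j|\le h\lambda_j}\frac{\lambda_i}{\lambda_i+\lambda_j}\le\dim V_j(h).$$
For $h>0$, define
$$D_{j,h}=|G-\lambda_jI|+h\lambda_jI,\qquad r_j(h)=\sum_i\frac{\lambda_i}{|\lambda_i-\lambda_j|+h\lambda_j},\qquad \tau_j(h)=\nu\Bigl(r_j(h)+\frac{\ell_j}{h}\Bigr).$$
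The function $\tau_j$ decreases continuously from $+\infty$ to $0$. The *resolution* at $\lambda_j$ is its fixed point,
$$\eta_j=\tau_j(\eta_j).$$
Our main result is the following.

**Proposition 2.2.** *On $\Omega$, the following hold for every $j$ such that $\lambda_j>0$ and $\eta_j\le c$.*

*(i) For every $h\in[\eta_j,1]$,*
$$\bigl\|D_{j,h}^{-1/2}(\widehat G-G)D_{j,h}^{-1/2}\bigr\|\le C\sqrt{\frac{\nu}{h}\Bigl(r_j(h)+\frac{\ell_j}{h}\Bigr)}. \tag{2.3}$$

*(ii) For every $h\ge0$ and every $\theta\in V_j(h)$,*
$$\bigl|\langle\theta,(\widehat G-G)\theta\rangle\bigr|\le C\Bigl(\sqrt{\nu\,m_j(8h)}+\eta_j\Bigr)\bigl(N(\theta)+\lambda_j\|\theta\|^2\bigr). \tag{2.4}$$

The proof is in Section 6.4.

The operator $D_{j,h}$ is within a factor $\sqrt2$ of $|G-z|$, where $z=\lambda_j(1+\mathrm ih)$. Moreover $A=GD_{j,h}^{-1}$ has norm $1/h$ and trace $r_j(h)$. Thus (2.3) is the announced form of the Gaussian bound (1.2).

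In (2.4), the first-order complexity of a direction counts only the eigenvalues near it. The rest of the spectrum enters through $\eta_j$. If $\lambda_j$ is simple, then $r_j(h)\le1/h+\mathbf r_j$, and therefore
$$\eta_j\le\sqrt{2\nu\ell_j}+\nu\,\mathbf r_j,\qquad\text{where}\quad \mathbf r_j=\sum_{i\ne j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}. \tag{2.5}$$
The quantity $\mathbf r_j$ is essentially the relative rank of Jirak and Wahl (2023). It appears here with the factor $1/n$, not $1/\sqrt n$.

## 3. Eigenvalues and eigenvectors

Let $\Pi_j=\sum_{i\le j}u_i\otimes u_i$ and $\widehat\Pi_j=\sum_{i\le j}\widehat u_i\otimes\widehat u_i$, and put
$$s_j(g)^2=\sum_i\frac{\lambda_i\lambda_j}{(|\lambda_i-\lambda_j|+g\lambda_j)^2}.$$
For a simple eigenvalue $\lambda_j>0$, put also
$$g_j=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_j},\qquad\beta_{ij}=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.$$

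**Proposition 3.1.** *On $\Omega$, the following hold for every $j$ with $\lambda_j>0$.*

*(i) If $\eta_j\le c$, then $|\widehat\lambda_j-\lambda_j|\le C\eta_j\lambda_j$.*

*(ii) If $g=1-\lambda_{j+1}/\lambda_j>0$, then*
$$\|\widehat\Pi_j-\Pi_j\|\le C\bigl(\sqrt\nu\,s_j(g)+\eta_j/g\bigr). \tag{3.1}$$

*(iii) If $\lambda_j$ is simple, then*
$$\|\widehat u_j\otimes\widehat u_j-u_j\otimes u_j\|\le C\Biggl(\sqrt{\nu\sum_{i\ne j}\beta_{ij}}+\frac{\sqrt{\nu\ell_j}}{g_j}+\frac{\nu\,\mathbf r_j}{g_j}\Biggr). \tag{3.2}$$

The proof is in Section 6.5. Two examples show the gain over global bounds.

Suppose first that $\lambda_1=1$, that $\lambda_2=1-g$ with $0<g\le1/4$, and that the $p$ remaining eigenvalues equal $1/2$. An optimal operator norm bound and the Davis–Kahan theorem estimate $u_1$ with an error of order $\sqrt{\nu(p+t)}/g$. Inequality (3.2) gives the order
$$\sqrt{\nu p}+\frac{\sqrt{\nu t}+\nu p}{g}.$$
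The contribution of the bulk to the required gap thus falls from $\sqrt{\nu p}$ to $\nu p$.

Suppose next that $\lambda_j=j^{-\alpha}$ with $\alpha>1$. Then $1/g_j$, $\mathbf r_j$ and $\sum_i\beta_{ij}$ are at most of order $j$, $j\log(1+j)$ and $j^2$ respectively. Since the left side of (3.2) is at most one, we obtain
$$\|\widehat u_j\otimes\widehat u_j-u_j\otimes u_j\|\le C_\alpha\,j\sqrt{\frac{\kappa(t+\log j)}{n}}\qquad\text{for all }j\text{ simultaneously.}$$
Dividing the error by the gap would give $j^{\alpha+1}\sqrt{\nu t}$ from the operator norm bound, and $j\sqrt{\nu(j+t)}$ from Proposition 2.1.

## 4. Lower bounds

For $\kappa\ge3$ and a trace class $G'\succeq0$, the law
$$\mathrm P_{G'}=(1-3/\kappa)\,\delta_0+(3/\kappa)\,\mathcal N(0,\kappa G'/3)$$
has Gram operator $G'$ and satisfies (1.1). It is Gaussian when $\kappa=3$.

**Proposition 4.1.** *Let $\kappa\ge3$ and $t\ge2$. Fix any trace class $G\succeq0$, an index $j$ with $\lambda_j>0$, and $h\in(0,1]$. Put $D=D_{j,h}$ and assume that*
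$$\rho=\sqrt{\frac\nu h\Bigl(r_j(h)+\frac th\Bigr)}\le c .$$
*Let $\mathcal U$ be the set of $G'\succeq0$ such that $G'-G$ has rank at most two and $\|D^{-1/2}(G'-G)D^{-1/2}\|_{\rm HS}\le\rho$.*

*(i) For every estimator $\widetilde G$ there is $G'\in\mathcal U$ such that, with $\mathrm P_{G'}^{\otimes n}$-probability at least $\epsilon$,*
$$\|D^{-1/2}(\widetilde G-G')D^{-1/2}\|\ge c\rho .$$

*(ii) Suppose that $\lambda_j$ is simple and $h=g_j$. For every estimator $\widetil P$ there is $G'\in\mathcal U$, with $j$-th eigenvector $u_j'$, such that with $\mathrm P_{G'}^{\otimes n}$-probability at least $\epsilon$,*
$$\|\widetilde P-u_j'\otimes u_j'\|\ge c\sqrt{\nu\Bigl(\sum_{i\ne j}\beta_{ij}+t\max_{i\ne j}\beta_{ij}\Bigr)}.$$

*(iii) Primes denoting quantities computed from $G'\in\mathcal U$, we have $cD\preceq D'_{j,h}\preceq CD$ and $r'_j(h)\le Cr_j(h)$. In case (ii), we also have $g_j'\ge cg_j$ and $s_j'(g_j')\le Cs_j(g_j)$.*

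The proof is in Section 6.6. Lower bounds in expectation for Gaussian principal subspaces, involving the same weights $\beta_{ij}$, are due to Wahl (2022).

By (iii), the loss and the upper bound are stable over $\mathcal U$. Under the hypotheses of the proposition, (2.3) is therefore locally minimax at every $G$, including its dependence on $\kappa$, except for the term $\log j$. That term pays for uniformity in $j$, and is immaterial when $\epsilon\le1/j$.

The bound (3.2) matches (ii) when, in addition, $g_j\le1/2$ and $\nu\mathbf r_j^2\le t$. We do not claim that its last term is necessary outside that range.

The second-order term in (2.5) cannot, however, be removed from both (2.4) and Proposition 3.1(i). Take $\lambda_1=1$ followed by $p$ eigenvalues equal to $1/2$, with $\nu(p+t)\le c$, so that $\mathbf r_1=p$. If $G'\in\mathcal U$ and a self-adjoint $\widetilde G$ satisfies $\|\widetilde G-G'\|\le1/10$, the top spectral gap of $\widetilde G$ is at least $1/4$. Hence
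$$(\widetilde\lambda_1-\lambda_1')-\langle u_1',(\widetilde G-G')u_1'\rangle\ \ge\ \tfrac14\|\widetilde u_1\otimes\widetilde u_1-u_1'\otimes u_1'\|^2 .$$
On the event of (ii), one of the two errors on the left is thus at least $c\nu p$ in absolute value.

## 5. Generalization

**Corrupted samples.** The upper bounds remain true if an adversary replaces up to $t$ observations. At most $t\le k$ of the $100k$ blocks are then affected. Since Lemma 6.1 has at most $30k$ exceptional blocks, Lemma 6.2 is unchanged, and the rest of the argument is deterministic.

**Covariance operator.** Suppose that $X-\mathbb EX$ satisfies (1.1). The vectors $(X_{2i}-X_{2i-1})/\sqrt2$ have the covariance of $X$ as their Gram operator, and satisfy (1.1) with constant $(\kappa+3)/2$.

**Random positive operators.** Let $A\succeq0$ be random, with $\mathbb E\,\mathbf{Tr}(A)<\infty$ and $\mathbb E\langle\theta,A\theta\rangle^2\le\kappa\langle\theta,\mathbb EA\,\theta\rangle^2$. Given $A$, draw $X\sim\mathcal N(0,A)$. Then $G=\mathbb EA$, and (1.1) holds with constant $3\kappa$.

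## 6. Proofs

### 6.1. The event $\Omega$

Almost surely, the observations lie in the closure of the range of $G$. We write $\theta_i=\langle\theta,u_i\rangle$. In this subsection, sums over $i$ are restricted to $\lambda_i>0$.

**Lemma 6.1.** *Fix $1\le k\le n/100$, and put $\gamma=20\sqrt{\kappa/n_k}\le300\sqrt{\nu k}$. Each of the following statements holds with probability at least $1-e^{-8k}$.*

*(i) Let $w_i\in[\lambda_i,+\infty]$ be fixed, with $\sum_i\lambda_i/w_i\le2k$. For every $\theta$ such that $\|\theta\|_w^2=\sum_iw_i\theta_i^2<\infty$, all but at most $30k$ blocks satisfy*
$$|\langle\theta,(\bar G_l-G)\theta\rangle|\le41\gamma\|\theta\|_w^2 .$$

*(ii) Let $A\succeq0$ be a fixed bounded operator. All but at most $9k$ blocks satisfy*
$$|\mathbf{Tr}(A(\bar G_l-G))|\le\gamma\,\mathbf{Tr}(AG).$$

*Proof.* Let $f_l(\theta)=\langle\theta,(\bar G_l-G)\theta\rangle$, and let $B(\theta)$ count the blocks where $|f_l(\theta)|>\gamma N(\theta)$. By Chebyshev's inequality, $B(\theta)$ is a sum of $100k$ independent indicators, each of mean at most $1/400$. Thus $\mathbb Ee^{B(\theta)}\le e^{k/2}$.

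Minkowski's inequality and (1.1) give $\mathbb E\langle X,AX\rangle^2\le\kappa\mathbf{Tr}(AG)^2$. The count in (ii) therefore satisfies the same exponential bound, and (ii) follows from Markov's inequality.

For (i), let $\mathcal H_m$ be the span of the $u_i$ with $i\le m$, $\lambda_i>0$ and $w_i<\infty$. Let $\xi$ be a centered Gaussian vector in $\mathcal H_m$ with independent coordinates of variances $1/(kw_i)$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-8k}$,
$$\log\mathbb E_\xi e^{B(\xi)}\le8.5k .$$
The Kullback divergence between the laws of $\theta+\xi$ and $\xi$ is $k\|\theta\|_w^2/2$. The Donsker–Varadhan inequality then gives $\mathbb E_\xi B(\theta+\xi)\le9k$ for all $\theta\in\mathcal H_m$ with $\|\theta\|_w\le1$.

Since $\mathbb E_\xi N(\xi)\le2$, we have $N(\xi)\le20$ with probability at least $0.9$. Suppose that this holds and that block $l$ is counted in none of $B(\theta+\xi)$, $B(\theta-\xi)$ and $B(\xi)$. The identity
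$$2f_l(\theta)=f_l(\theta+\xi)+f_l(\theta-\xi)-2f_l(\xi)$$
then yields $|f_l(\theta)|\le\gamma(N(\theta)+2N(\xi))\le41\gamma$. Integrating in $\xi$,
$$0.9\,\#\{l:|f_l(\theta)|>41\gamma\}\le27k .$$

The events on which this last inequality holds throughout the unit ball of $\mathcal H_m$ decrease with $m$. Their intersection has probability at least $1-e^{-8k}$. Continuity and homogeneity of the $f_l$ give (i). ∎

Let $a\ge1$ be an integer. We call $W$ a *reference weight of size $a$ and index $j$* in either of the following cases.

* **Global weights.** Here $j=1$ and $W=G+xI$, with $x>0$ and $2d(x)\le a$.
* **Local weights.** Here $\lambda_j>0$, $P$ is the projector on $V_j(h)$ for some $h\in2^{\mathbb Z}$ with $m_j(h)\le a$, and
$$W=G+\lambda_jI+\frac{\varrho}{a}\,|G-\lambda_jI|\,(I-P),\qquad\varrho=\sum_{i:\,|\lambda_i-\lambda_j|>h\lambda_j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}.$$

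In both cases $W\succeq G$ and $\mathbf{Tr}(GW^{-1})\le2a$.

**Lemma 6.2.** *There are a numerical constant $C_0\ge4$ and an event $\Omega$ of probability at least $1-\epsilon$ on which the following hold, with $\delta_k=C_0\sqrt{\nu k}$. First, $\Lambda(\widehat G)\le C_0\sqrt\kappa$. Second, for every reference weight $W$ of size $a$ and index $j$, every integer $k$ with $\max(a,\ell_j)\le k\le n/100$, and every $\theta$,*
$$|\widehat N_k(\theta)-N(\theta)|\le\delta_k\|\theta\|_W^2,\qquad \widehat N_k(W^{-1})\le2a(1+\delta_k). \tag{6.1}$$

*Proof.* Let $w_i^{J,a}$ equal $+\infty$ for $i\le J$, $\lambda_i$ for $J<i\le J+a$, and $\lambda_i+T_{J+a}(G)/a$ for larger $i$. Then $\sum_i\lambda_i/w_i^{J,a}\le2a$. For each $k\in[t,n/100]$ we apply Lemma 6.1 to three families.

First, for each admissible $(J,k)$, we use $w^{J,k}$ and the projector $O_{J+k}$ of $G$. This gives $\Lambda(G)\le C\sqrt\kappa$, hence the first claim. It takes at most $2e^k$ applications.

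Second, for each $a\le k$, we use $w^{0,a}$ and $A=\sum_iu_i\otimes u_i/w_i^{0,a}$. If $2d(x)\le a$, then $\lambda_{a+1}\le x$ and $T_a(G)\le2x\,d(x)\le ax$. Hence $w_i^{0,a}\le\lambda_i+x$, and (6.1) follows for all global weights. This takes $2k$ applications.

Third, for each local weight with $\max(a,\ell_j)\le k$, we use its eigenvalues and $A=W^{-1}$. For fixed $j$ and $a$, the windows with $h\le1/2$ are nested and have dimension between $1$ and $3a$. There are at most $j$ different windows with $h\ge1$. Since $j\le e^k$, this takes at most $2ke^k(3k+e^k)$ applications.

The total is at most $6e^{3k}$, and $\sum_{k\ge t}6e^{-5k}\le e^{-t}$. ∎

From now on we work on $\Omega$. We write $Q=\widehat G=\sum_i\mu_iq_i\otimes q_i$ and $E=Q-G$. Inequalities (2.1) and (2.2) hold with $\delta_k$ in place of $\Lambda\sqrt{k/n}$. Note that $\delta_k\le1/3$ implies $k\le n/100$.

### 6.2. Proof of Proposition 2.1

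Let $a=\lceil2d(x)+t\rceil$ and $k=64a$. For $c$ small enough, $\delta_k\le1/3$. Put $y=T_k(Q)/k$ and $x'=\max(x,y)$.

Combining (2.1) for $J=0$ with (6.1) for $W=G+xI$ gives
$$\pm E\preceq\delta_k(Q+G+2x'I). \tag{6.2}$$
Each of $Q+x'I$ and $G+x'I$ is therefore at most twice the other. As $\lambda_{k+1}\le x$, the min-max principle gives $\mu_{k+1}+x'\le4x'$. Consequently
$$O_k\preceq4x'(Q+x'I)^{-1}\preceq8x'(G+xI)^{-1}.$$
By (2.2) and (6.1),
$$ky\le\tfrac32\widehat N_k(O_k)\le12x'\cdot\tfrac83a=\tfrac12kx'.$$
Thus $x'=x$, and (6.2) yields $\pm E\preceq3\delta_k(G+xI)$. ∎

### 6.3. Two technical results

This subsection is deterministic, and the windows are centered at $1$. Put $M=G+I$ and $\widehat M=Q+I$. Let $P_h$ and $\widehat P_h$ be the spectral projectors of $G$ and $Q$ on $[1-h,1+h]$, with ranges $V_h$ and $\widehat V_h$, and let $V_\infty=\mathcal H$. Define
$$e(h)=\sup_{0\ne\theta\in V_h}\frac{|\langle\theta,E\theta\rangle|}{\|\theta\|_M^2},\qquad\widehat e(h)=\sup_{0\ne\theta\in\widehat V_h}\frac{|\langle\theta,E\theta\rangle|}{\|\theta\|_{\widehat M}^2}.$$
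By polarization, $|\langle\theta,E\theta'\rangle|\le e(h)\|\theta\|_M\|\theta'\|_M$ on $V_h$.

For $h>0$, put
$$b=\min(h,1),\qquad D=|G-I|+bI,\qquad F=D^{-1/2}ED^{-1/2},$$
and let $\Delta(h)=\|F\|$ and $\omega(h)=b\,\Delta(h)^2$. For $\lambda\ge0$ we have
$$|\lambda-1|+b\ge\tfrac12b(\lambda+1),\qquad\text{and}\qquad|\lambda-1|+b\le2b(\lambda+1)\ \text{ if }|\lambda-1|\le h. \tag{6.3}$$
If $\Delta(h)\le1$, the functions $\lambda\mapsto\lambda\pm\Delta(h)(|\lambda-1|+b)$ are non-decreasing. The min-max principle then gives
$$|\mu_i-\lambda_i|\le\Delta(h)\,(|\lambda_i-1|+b),\qquad i\ge1. \tag{6.4}$$

The first lemma shows that passing between the windows of $G$ and those of $Q$ has a cost that is quadratic in the error.

**Lemma 6.3.** *Assume that $M/2\preceq\widehat M\preceq2M$ and $\Delta(h)\le1/5$. Then*
$$\|(I-P_{2h})\theta\|_D^2\le32^2\,\omega(h)\,\|\theta\|^2_{\widehat M},\qquad\theta\in\widehat V_h, \tag{6.5}$$
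$$e(h/2)\le2\,\widehat e(h)+C\,\omega(h). \tag{6.6}$$

*Proof.* We complexify $\mathcal H$. Write $\Delta=\Delta(h)$, $\widehat P=\widehat P_h$, $L=b\widehat M$, $z=1+\mathrm ib$ and $\widehat R=(Q-z)^{-1}$.

We have $Q-z=D^{1/2}(U+F)D^{1/2}$, where $U=(G-z)D^{-1}$ and $\|U^{-1}\|\le\sqrt2$. Also $L\preceq4D$ by (6.3). Hence
$$\|D^{1/2}\widehat RD^{1/2}\|\le2,\qquad\|D^{1/2}\widehat RL^{1/2}\|\le4,\qquad\|L^{1/2}\widehat RD^{1/2}\|\le4 .$$
Since $\|(Q-z)L^{-1}\widehat P\|\le2$ by (6.3), it follows that
$$\|D^{1/2}\widehat PL^{-1/2}\|\le8,\qquad\|D^{1/2}\widehat PD^{-1/2}\|\le16. \tag{6.7}$$

*Proof of (6.5).* The operator $Z=(I-P_{2h})\widehat P$ satisfies
$$(G-I)Z=Z(Q-I)-(I-P_{2h})E\widehat P .$$
Let $S$ be the inverse of $G-I$ on $V_{2h}^\perp$, extended by zero. Then $\|S\|\le1/(2h)$ and $\|DS\|\le2$. For $Y=D^{1/2}ZL^{-1/2}$ we obtain
$$Y=SY(Q-I)\widehat P-(DS)\,F\,(D^{1/2}\widehat PL^{-1/2}).$$
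So $\|Y\|\le\frac12\|Y\|+16\Delta$, which is (6.5).

*Proof of (6.6).* Let $P=P_{h/2}$ and $Z'=(I-\widehat P)P$. For any complex $\zeta$,
$$(Q-\zeta)Z'=Z'(G-\zeta)+(I-\widehat P)EP. \tag{6.8}$$
Let $\widehat S$ be the inverse of $Q-I$ on $\widehat V_h^\perp$, extended by zero. Then $\|\widehat S\|\le1/h$, and $\widehat S=\phi(Q)\widehat R$ for a function $\phi$ bounded by $2$. With $\zeta=1$ and $Y'=L^{1/2}Z'D^{-1/2}$, equation (6.8) gives
$$Y'=\widehat SY'(G-I)P+\phi(Q)\,(L^{1/2}\widehat RD^{1/2})\,FP .$$
So $\|Y'\|\le\frac12\|Y'\|+8\Delta$, that is, $\|Y'\|\le16\Delta$.

We claim that
$$\|D^{1/2}Z'D^{-1/2}\|\le98\Delta. \tag{6.9}$$
If $h\ge1$, this follows from $D\preceq2M\preceq4L$. If $h<1$, we use (6.8) with $\zeta=z$:
$$D^{1/2}Z'D^{-1/2}=(D^{1/2}\widehat RD^{1/2})\Bigl[D^{-1/2}L^{-1/2}Y'(G-z)P+D^{-1/2}(I-\widehat P)D^{1/2}FP\Bigr].$$
Here $D\succeq hI$, $L\succeq hI$ and $\|(G-z)P\|\le2h$. By (6.7), the bracket has norm at most $32\Delta+17\Delta$, which proves (6.9).

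Now let $\theta\in V_{h/2}$ and $\widehat\theta=\widehat P\theta$. By (6.7) and (6.9),
$$|\langle\theta,E\theta\rangle-\langle\widehat\theta,E\widehat\theta\rangle|=|\langle\theta-\widehat\theta,E(\theta+\widehat\theta)\rangle|\le98\cdot17\,\Delta^2\|\theta\|_D^2 .$$
Finally, $\|\theta\|_D^2\le2b\|\theta\|_M^2$ and $\|\widehat\theta\|_{\widehat M}^2\le\|\theta\|_{\widehat M}^2\le2\|\theta\|_M^2$. ∎

The second lemma assembles bounds on windows into a weighted bound.

**Lemma 6.4.** *For every integer $p\ge0$,*
$$\omega(2^{-p})\le40\Bigl(e(\infty)^2+\sum_{s=1}^p2^se(2^{-s})^2\Bigr).$$

*Proof.* Let $H_0=I$, $H_s=P_{2^{-s}}$ for $1\le s\le p$, and $H_{p+1}=0$. Put $K_s=H_s-H_{s+1}$, $e_0=e(\infty)$, and $e_s=e(2^{-s})$ for $s\ge1$. Telescoping gives
$$|\langle\theta,E\theta\rangle|=\Bigl|\sum_{s=0}^p\langle K_s\theta,E(H_s+H_{s+1})\theta\rangle\Bigr|\le2\|\theta\|_M\sum_{s=0}^pe_s\|K_s\theta\|_M .$$
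On the range of $K_s$ we have $2^{-s}M\preceq5D$, so that $\sum_s2^{-s}\|K_s\theta\|_M^2\le5\|\theta\|_D^2$. Moreover $\|\theta\|_M^2\le2^{p+1}\|\theta\|_D^2$ by (6.3). The Cauchy–Schwarz inequality concludes the proof. ∎

### 6.4. Proof of Proposition 2.2

All the inequalities involved are homogeneous, so we may assume that $\lambda_j=1$. We drop the index $j$ from $m_j,r_j,\tau_j,\ell_j$ and $\eta_j$.

We have $\nu(d(1)+t)\le2\tau(1)\le2\eta$. For $\eta$ small enough, Proposition 2.1 therefore gives
$$e(\infty)\le C\sqrt{\tau(1)}\le1/24. \tag{6.10}$$
In particular, $M/2\preceq\widehat M\preceq2M$ and $\pm E\preceq\widehat M/12$.

**Step 1.** *If $h\in2^{\mathbb Z}$, $\tau(b)\le c$ and $\Delta(h)\le1/5$, then*
$$e(h/2)\le C\Bigl(\sqrt{\nu(\ell+m(2h))}+\tau(b)+\omega(h)\Bigr). \tag{6.11}$$

Let
$$a=\lceil\ell+m(2h)+\omega(h)r(b)\rceil ,$$
so that $\nu a\le8\tau(b)$. Let $W$ be the local weight of size $a$ and index $j$ associated with the window $V_{2h}$. The size $a$ is random, which is harmless because (6.1) holds for all sizes at once.

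Since $\varrho\le2r(b)$, inequality (6.5) shows that
$$\|\theta\|_W^2\le C_1\|\theta\|_{\widehat M}^2\quad\text{on }\widehat V_h,\qquad C_1=2+2\cdot32^2. \tag{6.12}$$
Thus (6.1) controls the one-dimensional estimates on the random space $\widehat V_h$. It remains to find a constraint (2.1) that covers this space.

Let $J$ be the number of $\mu_i$ exceeding $1+h$. By (6.4), $\mu_j\le1+h$, so $J\le j-1$. Put $k=8C_1a$. For $c$ small enough, $\delta_k\le1/3$ and $(J,k)$ is admissible.

Let $\mathcal V$ be the span of the $q_i\in\widehat V_h$ with $\mu_i\ge1/2$. These are consecutive eigenvectors, starting at $q_{J+1}$. On $\mathcal V$,
$$N(\theta)\ge\Bigl(\frac13-\frac1{12}\Bigr)\|\theta\|^2_{\widehat M}\ge\frac{\|\theta\|_W^2}{4C_1}.$$
Hence $\dim\mathcal V\le4C_1\mathbf{Tr}(GW^{-1})\le k$. There are now two cases.

* If $h\le1/2$, then $\widehat V_h=\mathcal V$, and $O_{J+k}$ vanishes on this space.
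* If $h\ge1$, then $\widehat P_h=O_J$ and $\mu_i<1/2$ for $i>J+k$. By (6.12),
$$O_{J+k}\preceq\tfrac32\widehat P_h\widehat M^{-1}\preceq\tfrac32C_1W^{-1}.$$
Inequalities (2.2) and (6.1) then give $T_{J+k}(Q)\le6C_1a\le k$.

In both cases, (2.1) yields $|\widehat N_k(\theta)-\langle\theta,Q\theta\rangle|\le\delta_k\|\theta\|^2_{\widehat M}$ on $\widehat V_h$. Together with (6.1) and (6.12), this gives
$$\widehat e(h)\le(1+C_1)\delta_k\le C\sqrt{\nu(\ell+m(2h))+\omega(h)\tau(b)} .$$
Now (6.11) follows from (6.6).

**Step 2.** *There are numerical constants $K$ and $c_1$ such that, if $\eta\le c_1$, then*
$$\omega(h)\le K\tau(h)\qquad\text{for all }h\in2^{\mathbb Z}\cap[\eta/c_1,1]. \tag{6.13}$$

For these $h$ we have $\tau(h)\le\eta\le c_1h$. We argue by downward induction on $h$. Assume (6.13) at all larger scales in this range, a hypothesis that is empty when $h=1$.

If $Kc_1\le1/25$, then $\Delta\le1/5$ at those scales, and Step 1 applies. Since $\tau$ is decreasing, for dyadic $h'\in[h,1/2]$ we obtain
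$$e(h')^2\le C\bigl(\nu(\ell+m(4h'))+(1+K)^2\tau(h)^2\bigr).$$
Exchanging the sums shows that
$$\sum_{h'}\frac{m(4h')}{h'}\le\sum_i\frac{2\lambda_i}{\max(h,|\lambda_i-1|/4)}\le10\,r(h).$$
Lemma 6.4 and (6.10) now give
$$\omega(h)\le C_2\Bigl(\tau(h)+(1+K)^2\frac{\tau(h)^2}{h}\Bigr)\le C_2\bigl(1+(1+K)^2c_1\bigr)\tau(h),$$
where $C_2$ depends on neither $K$ nor $c_1$. Choose $K=2C_2$, and then $c_1\le(1+K)^{-2}$ small enough for the preceding requirements. This closes the induction.

**Step 3.** Let $h_*\le1$ be the smallest power of two that is at least $\eta/c_1$.

Given $h\in[\eta,1]$, choose a dyadic $h'\in[h_*,1]$ with $h\le h'\le Ch$. Then
$$\Delta(h)\le C\Delta(h')\le C\sqrt{\tau(h')/h'}\le C\sqrt{\tau(h)/h},$$
which is (i).

For (ii), note that $\omega(h)=\omega(1)$ when $h\ge1$, and that $\nu\ell\le\eta^2$. Steps 1 and 2 therefore give, for every dyadic $h'\ge h_*$,
$$e(h'/2)\le C\bigl(\sqrt{\nu\,m(2h')}+\eta\bigr).$$
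If $h\ge h_*/2$, apply this with $2h\le h'<4h$. If $h<h_*/2$, apply it with $h'=h_*$, and use
$$\nu\,m(2h_*)\le3h_*\,\nu\,r(h_*)\le3h_*\eta\le C\eta^2 .$$
In both cases $e(h)\le e(h'/2)$, and (ii) follows. ∎

### 6.5. Proof of Proposition 3.1

We keep the normalization $\lambda_j=1$. Part (i) is (6.4) with $i=j$ and $h=h_*$.

We prove the bound (3.1) for the projector $\Pi=\mathbf 1(G>x_0)$, with $0<g\le1$, in two situations:

* $G$ has no eigenvalue in $(1-g,1)$, and $x_0=1-g/2$;
* $G$ has no eigenvalue in $(1,1+g)$, and $x_0=1+g/2$.

The first gives (ii). Using both with $g=g_j$ and subtracting gives (iii), in view of (2.5) and of $s_j(g_j)^2\le g_j^{-2}+\sum_{i\ne j}\beta_{ij}$.

Two orthogonal projectors are at distance at most one, so we may assume that $\eta/g$ is below a small numerical constant. By (2.3),
$$\Delta(h)^2\le C\eta/h\le1/100,\qquad g\le h\le1 .$$
Every $\lambda$ in the spectrum of $G$ satisfies $|\lambda-1|+g\le4|\lambda-x_0|$. By (6.4), $\mu_i$ and $\lambda_i$ lie on the same side of $x_0$. The projector to be compared with $\Pi$ is therefore $\widehat\Pi=\mathbf 1(Q>x_0)$.

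**The remainder.** Consider the rectangle with vertices $x_0\pm\mathrm i$ and $-1\pm\mathrm i$. Put $h(z)=\max(g,|\operatorname{Im}z|)$ on its right side, and $h(z)=1$ on the other three. On this contour $|G-I|+h(z)I\preceq5|G-z|$.

With $R=(G-z)^{-1}$, the Neumann series gives
$$\|(Q-z)^{-1}-R+RER\|\le C\frac{\Delta(h(z))^2}{h(z)}\le\frac{C\eta}{h(z)^2}.$$
Integrating along the contour,
$$\|\widehat\Pi-\Pi-Y-Y^*\|\le C\eta/g,$$
where $Y=\Pi Y(I-\Pi)$ solves $GY-YG=\Pi E(I-\Pi)$.

**The linear term.** Let $A\le\Pi$ and $B\le I-\Pi$ be spectral projectors of $G$ whose spectral sets are at distance at least $\sigma$. Then
$$AYB=\int_0^\infty e^{-sG}AEB\,e^{sG}\,\mathrm ds,\qquad\text{so}\qquad\|AYB\|\le\|AEB\|/\sigma .$$
For $s\ge0$, let $h_s=2^sg$, $H_s=P_{h_s}$ and $K_s=H_s-H_{s-1}$, with $H_{-1}=0$. Then
$$Y=\sum_sK_sYH_s+\sum_sH_{s-1}YK_s .$$
In each term the separation is at least $h_s/2$, so its norm is at most $Ce(h_s)\sqrt{1+h_s}/h_s$. Since the $K_s$ are mutually orthogonal, (2.4) yields
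$$\|Y\|^2\le C\sum_{s\ge0}\frac{1+h_s}{h_s^2}\bigl(\nu\,m(8h_s)+\eta^2\bigr).$$
For every $\lambda\ge0$,
$$\sum_{s:\,8h_s\ge|\lambda-1|}\frac{1+h_s}{h_s^2}\le\frac{C(1+\lambda)}{(|\lambda-1|+g)^2}.$$
Thus $\|Y\|^2\le C(\nu s_j(g)^2+\eta^2/g^2)$. ∎

### 6.6. Proof of Proposition 4.1

Assume that $\lambda_j=1$, and put $u=u_j$ and
$$G_v=G-u\otimes u+(u+v)\otimes(u+v).$$
We use the following families of vectors, indexed by their signs:
$$\text{(A)}\quad v=\frac1{10}\sum_{i\ne j}\pm\sqrt{\nu\lambda_i}\,u_i,\qquad\qquad\text{(B}_i\text{)}\quad v=\pm\frac1{10}\sqrt{\nu t\lambda_i}\,u_i .$$
In every case $\|D^{-1/2}v\|^2\le h\rho^2/100$. As $\|D^{-1/2}u\|^2=1/h$, we have $G_v\in\mathcal U$.

**The signs cannot be recovered.** If $v\perp u$, a $\mathcal N(0,G_v)$ vector has the form $\xi(u+v)+X_\perp$. Here $\xi$ is standard normal and observed, and $X_\perp$ is independent of $\xi$, with covariance $G-u\otimes u$.

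Reversing the sign of $v_i$, for $i\ne j$, therefore produces a Kullback divergence of at most $6v_i^2/(\nu\lambda_i)$ between the laws of the samples. This is $0.06$ in (A) and $0.06\,t$ in (B$_i$). In (B$_j$), the formula for two centered normal laws gives a divergence of at most $t/5$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), in each family (B$_i$) any test errs under one of the two laws with probability at least $e^{-t/5}/4\ge\epsilon$.

In (A), draw the signs uniformly. By Pinsker's inequality, each sign is guessed wrongly with probability at least $0.41$. For any summable non-negative weights, the wrong guesses then carry at least one fifth of the total weight, with probability at least $1/4\ge\epsilon$. The same is true for some fixed choice of the signs.

**Proof of (i).** In (A) we have $\langle u_i,G_vu\rangle=v_i$ for $i\ne j$. Guess the sign of $v_i$ from $\langle u_i,\widetilde Gu\rangle$. The squared loss is at least
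$$\frac1h\|D^{-1/2}(\widetilde G-G_v)u\|^2\ge\frac1h\sum_{i\text{ wrong}}\frac{v_i^2}{|\lambda_i-1|+h},$$
which is at least $c\nu(r_j(h)-1/h)/h$ on the event just described. The two operators of (B$_j$) are at distance $0.4\sqrt{\nu t}/h$ for the same loss. The better of the two resulting bounds is at least $c\rho$.

**Proof of (ii).** Let $v\perp u$, and let $\mu$ be the $j$-th eigenvalue of $G_v$. By (6.4), it is simple and $|\mu-1|\le\rho g_j$. Solving the eigenvalue equation gives the eigenvector $u+w$, where $w\perp u$ and
$$w_i=\frac{\mu\,v_i}{\mu-\lambda_i},\qquad i\ne j .$$
Since $\|w\|^2\le C\rho^2\le1$, the entry
$$\langle u_i,(u_j'\otimes u_j')u\rangle=\frac{w_i}{1+\|w\|^2}$$
has the sign of $v_i/(1-\lambda_i)$, and modulus at least $c|v_i|/|1-\lambda_i|$. Guess the signs from $\langle u_i,\widetilde Pu\rangle$. Family (A) then gives the sum of the $\beta_{ij}$. Family (B$_i$), for a maximizing $i$, gives the other term.

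**Proof of (iii).** By (6.4), $|\lambda_i'-\lambda_i|\le\rho(|\lambda_i-1|+h)$. The denominators $|\lambda_i-\lambda_j|+h\lambda_j$ therefore change by bounded factors, and so does $g_j$ in case (ii).

The numerators with $\lambda_i\ge1/2$ also change by bounded factors. For the other indices the denominators are of order one. The rank condition gives $\lambda'_{i+2}\le\lambda_i$, so the corresponding $\lambda_i'$ sum to at most $2+\sum_{\lambda_i<1/2}\lambda_i$. Since $r_j(h)\ge1$ and $s_j(h)\ge1$, the scalar claims follow.

Finally, $D'_{j,h}$ is comparable to $D'=|G'-I|+hI$. If $\phi'$ and $\phi$ are eigenvectors of $G'$ and $G$, then
$$|\langle\phi',(D'-D)\phi\rangle|\le|\langle\phi',(G'-G)\phi\rangle|,$$
because $\lambda\mapsto|\lambda-1|$ is 1-Lipschitz. For $Y=D'^{1/2}D^{-1/2}$, this gives
$$\|Y-(Y^*)^{-1}\|\le\|D'^{-1/2}(G'-G)D^{-1/2}\|_{\rm HS}\le\rho\,\|Y^{-1}\|.$$
By the polar decomposition, every $s$ in the spectrum of $|Y|$ satisfies $|s-1/s|\le\rho/s_{\min}$, where $s_{\min}$ is the bottom of that spectrum. Hence $s_{\min}^2\ge1-\rho$ and $\|Y\|\le C$. This proves that $cD\preceq D'\preceq CD$. ∎
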